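\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\ED}{\mathsf{ED}}
\DeclareMathOperator{\Bs}{Bs}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fa}{\mathfrak{a}}

\begin{document}
\title[Euclidean distance degree and polynomial optimization]{Euclidean distance degree bounds the algebraic degree of polynomial optimization on nonsingular real varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\M$ be an $n$-dimensional real affine variety whose complex locus is smooth. We prove that a polynomial of degree $r\ge2$ has at most $C_n(r-1)^n\ED(\M)$ isolated stationary points on the complex locus, where $\ED(\M)$ is the Euclidean distance degree and $C_n$ depends only on $n$. For such varieties it follows that a change of inner product changes the Euclidean distance degree by a factor of at most $C_n$, and that only finitely many diffeomorphism types occur with a given dimension and Euclidean distance degree. The bound fails for singular curves and for indefinite quadratic forms. Our constant $C_n$ is not explicit; it is necessarily at least $2^n$.
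\end{abstract}

\maketitle

\section{Euclidean distance degree}\label{sec:ed}

Let $\M\subseteq\R^N$ be a real affine variety. By its \emph{complex locus} we mean its Zariski closure $X\subseteq\C^N$. We call $\M$ \emph{nonsingular} if $X$ is smooth at all of its points, real or not. Orbits of compact matrix groups are nonsingular, and they include the usual models of the flag, Grassmann, and Stiefel manifolds. The \emph{Euclidean distance degree} $\ED(\M)$ of \cite{DHOST} counts the stationary points of
\[
\delta_u(x)=\tfrac12\sum_{i=1}^N(x_i-u_i)^2
\]
on the smooth part of $X$, for generic $u\in\R^N$.

Lai, Lim, and Ye \cite{LLY} computed this number for the three manifolds above. Their motivation was to compare the difficulty of optimizing over different manifolds, with $\delta_u$ taking the place of an arbitrary objective. They pointed out that no definitive result connects $\ED(\M)$ with other objectives.

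There is reason to doubt such a connection. For smooth $X$, write $\nu_r(X)$ for the number of stationary points on $X$ of a generic polynomial of degree $r$. This is the \emph{algebraic degree} of the optimization problem \cite{NR}, and it bounds the number of isolated stationary points of every polynomial of degree $r$. The function $\delta_u$ is a very special quadratic, and on varieties with orthogonal symmetry it can lose most of its stationary points at infinity. We show that the fraction that remains is bounded below in terms of the dimension alone.

\begin{theorem}\label{thm:main}
For every $n$ there is a constant $C_n$ with the following property. Let $\M\subseteq\R^N$ be a nonsingular real affine variety of dimension $n$, with complex locus $X$. Then for every $r\ge2$,
\[
\ED(\M)\le\nu_r(X)\le C_n(r-1)^n\ED(\M).
\]
\end{theorem}

The constant does not depend on $N$ or on the equations of $\M$. We assume neither compactness nor any transversality at infinity. The factor $(r-1)^n$ is needed already for $\R^n$. Also $C_n\ge2^n$: a product of $n$ circles has Euclidean distance degree $2^n$ and carries a quadratic with $4^n$ nondegenerate stationary points. Section~\ref{sec:ex} shows that neither the smoothness of $X$ nor the definiteness of the distance can be dropped.

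The proof has three parts. We first fiber $X$ by subvarieties of bounded degree, along which polynomials can vanish to very high order (Section~\ref{sec:fib}). We then reduce modulo a large prime $p$. There the $n$-forms of degree at most $\alpha p$, for a suitable $\alpha>0$, span a space of dimension at most $\nu_1(X)$ modulo certain exact forms (Section~\ref{sec:p}). Finally we construct about $\nu_2(X)(\varepsilon p)^N/N!$ differential operators that act independently as maps from polynomials of degree less than $p$ to this space (Section~\ref{sec:proof}). Hence $\varepsilon^N\nu_2(X)\le\nu_1(X)$. The last step needs $\nu_1>0$ for the fibers. This is where reality enters, after $X$ is lifted to a paraboloid so that $\delta_u$ becomes linear.

\subsection*{Prior works and contributions}
The Euclidean distance degree of a projective variety is at most the sum of its polar degrees, with equality in general coordinates \cite{DHOST}. The difference is expressed through singularities in \cite{AH,MRW20,MRW26}, and its dependence on the inner product is studied for rank-one tensors in \cite{KMQS}. The affine analogs of the polar degrees are studied in \cite{MRWW}. Theorem~\ref{thm:main} is a uniform inequality in the opposite direction, which these works do not provide. It bounds all the affine polar degrees at once, linearly in $\ED(\M)$. This is much stronger than a bound on $\deg X$, since $\nu_2(X)$ can be of order $(\deg X)^{n+1}$. The closest classical results compare the class of a smooth projective variety with its degree or its Betti numbers; see Marchionna \cite{Mar} for surfaces and Zak \cite{Zak} in higher dimension.

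Several of our tools are borrowed. Differentiation in the parameter direction, and its use to produce fibrations, come from the theory of Seshadri constants \cite{EKL,HK,AI}. We need a version that takes place in the ambient space and gives a large weight to the normal directions. The tools in characteristic $p$ are those of \cite{Katz70,Katz72,DI,EV,Hara}, and the idea of combining the Cartier operator with Seshadri-type positivity appears in \cite{MS}. The final dimension count resembles Joseph's proof of Bernstein's inequality \cite[Chapter~9]{Cou}.

\subsection*{Notations and conventions}
We write $x=(x_1,\dots,x_N)$, $\partial_i=\partial/\partial x_i$, and $I_Z$ for the ideal of $Z$. Suppose that $X$ is irreducible and defined over a countable field $K\subseteq\C$. A point of $X$ is \emph{generic over $K$} if it lies on no proper subvariety defined over $K$. Such points are dense, and any two are conjugate under $\operatorname{Aut}(\C/K)$.

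A \emph{good compactification} of a smooth closed $X\subseteq\C^N$ is a smooth projective $Y\supseteq X$ such that $D=Y\setminus X$ is a simple normal crossing divisor and the inclusion $X\subseteq\C^N$ extends to a morphism $Y\to\mathbb{P}^N$. The pullback of the hyperplane at infinity is denoted by $P$. Its support is $D$.

\section{Stationary points of polynomials}\label{sec:stat}

The facts in this section are standard; compare \cite{MRWW}. Let $X\subseteq\C^N$ be smooth of pure dimension $n$. Let $X_i$ be its intersection with $i$ generic affine hyperplanes, and put $s_i=\nu_1(X_i)$. Thus $s_0=\nu_1(X)$ and $s_n=\deg X$.

\begin{lemma}\label{lem:count}
Let $r\ge1$. A polynomial of degree at most $r$ has at most $\nu_r(X)$ isolated stationary points on $X$. For every good compactification,
\[
\nu_r(X)=c_n\bigl(\Omega^1_Y(\log D)(rP)\bigr)=\sum_{i=0}^n(r-1)^is_i,\qquad \nu_1(X)=(-1)^n\chi(X\setminus X_1).
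\]
\end{lemma}

\begin{proof}
Isolated zeros of a holomorphic $1$-form persist under perturbation, which gives the first claim.

Let $g$ be generic of degree $r$. Then $dg$ is a section of $\Omega^1_Y(\log D)(rP)$, and its zeros on $X$ are simple. Near a point of $D$ write $g=h\prod t_j^{-m_j}$, where $\sum m_j\{t_j=0\}=rP$. The section is then $dh-h\sum m_j\,dt_j/t_j$. It has no zero on $D$, because $\{h=0\}$ is transversal to all strata of $D$ by Bertini's theorem. This proves the first equality.

Put $J=\Omega^1_Y(\log D)(P)$, and let $S$ be the closure of $X_1$. The sequence
\[
0\to\cO_S\to J|_S\to\Omega^1_S(\log D)(P)\to0
\]
gives $s_i=P^ic_{n-i}(J)$ by induction, and the second equality follows. Lastly, $(-1)^n\chi(X\setminus X_1)$ equals $c_n(\Omega^1_Y(\log(D+S)))$. This is the degree of $c(\Omega_Y^1(\log D))/(1-P)$, which is $c_n(J)$.
\end{proof}

By the Lefschetz theorem for generic hyperplane sections \cite[Part~II, Section~5.1]{GM}, and because $X$ and $X_1$ are affine,
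\begin{equation}\label{eq:lef}
H^j(X,X_1;\C)=0\quad\text{for }j\ne n,\qquad \dim H^n(X,X_1;\C)=\nu_1(X).
\end{equation}

A general linear map $\C^N\to\C^{2n+1}$, which we may choose over $\mathbb{Q}$, restricts to a closed embedding of $X$ and leaves $(Y,P)$ unchanged. By Lemma~\ref{lem:count} it preserves all the $\nu_r$, both for $X$ and for its smooth closed subvarieties.

\section{Fibrations with fibers of bounded degree}\label{sec:fib}

\begin{proposition}\label{prop:fib}
Fix $N$ and a function $T:\mathbb{N}\to\mathbb{N}$ with $T(\delta)>\delta$. There is an integer $w$ with the following property. Let $X\subsetneq\C^N$ be smooth, irreducible, and defined over a countable field $K$. Then there are an integer $\delta$ with $T(\delta)\le w$, a dense open $U\subseteq X$, and a smooth morphism $\pi:U\to B$ onto a smooth affine variety, all defined over $K$, such that:
\begin{enumerate}[\upshape(i)]
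\item $U$ is closed in $B\times\C^N$, and the fibers $F_b$ are irreducible of degree at most $\delta$;
\item there are integers $m,M\ge1$ and polynomials $Q,g_1,\dots,g_q\in\cO(B)[x]$, with $\deg g_l\le m$ and $Q$ not identically zero on any fiber, such that
\[
Qg_l\in\sum_{i+wj\ge T(\delta)m}I_U^i\,I_X^j\qquad\text{and}\qquad Q\,I_U^M\subseteq(g_1,\dots,g_q).
\]
\end{enumerate}
Here $I_U$ is the ideal of $U$ in $\cO(B)[x]$.
\end{proposition}

\begin{proof}
Put $t_0=1$, $\delta_i=(3t_i)^N$, $t_{i+1}=t_i+T(\delta_i)$, and $w=t_{N+1}$. Let $n=\dim X$. For $a\in X$ set
\[
J_r(a)=\sum_{i+wj\ge r}\fm_a^i\,I_X^j .
\]
Let $\Bs_t(a)\subseteq\C^N$ be the set of common zeros of all $g\in J_{tm}(a)$ with $\deg g\le m$, over all $m\ge1$. It contains $a$, it increases with $t$, and it is defined over $K(a)$. Taking powers shows that a single value of $m$ suffices to cut it out.

Let $a$ be generic over $K$. The local dimensions $\dim_a\Bs_{t_i}(a)$ are nondecreasing and lie in $[0,N]$. So two consecutive ones are equal, say to $k$, at indices $i$ and $i+1$ with $i\le N$. Write $t=t_i$, $\delta=\delta_i$, $T=T(\delta)$. Let $Z\ni a$ be a $k$-dimensional component of $\Bs_t(a)$. It is also a component of $\Bs_{2t}(a)$ and of $\Bs_{t+T}(a)$.

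\smallskip\noindent\emph{Step 1: Differentiation.}
We work over the algebraic closure $L$ of $K(a)$. Let $\theta_1,\dots,\theta_n$ be a commuting basis of the $K$-derivations of $L$, acting on the coefficients of polynomials. They preserve $I_X$, so $\theta_iJ_r(a)\subseteq J_{r-1}(a)$. Also $\partial_iJ_r(a)\subseteq J_{r-w}(a)$. In the local ring $\cO_Z$ of affine space along $Z$, put
\[
J_r(Z)=\{g:\theta^\beta\partial^\gamma g\in I_Z\text{ whenever }|\beta|+w|\gamma|<r\}.
\]
By the Leibniz rule these are ideals, and $J_r(Z)J_{r'}(Z)\subseteq J_{r+r'}(Z)$. The derivations do not raise degrees and $Z\subseteq\Bs_t(a)$. Therefore
\begin{equation}\label{eq:diff}
g\in J_{tm+r}(a),\quad\deg g\le m\qquad\Longrightarrow\qquad g\in J_r(Z).
\end{equation}

Let $\Sigma$ be the smallest variety over $K$ containing $Z$, and let $s$ be its codimension. Since $a\in Z$, we have $X\subseteq\Sigma$. So $s\le N-n$, with equality exactly when $Z\subseteq X$.

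Let $a'$ be a generic point of $Z$ over $L$. Any $K$-derivation $\vartheta$ of $K(a')$ extends to $L(a')$, and its restriction to $L$ is a combination $\sum c_i\theta_i$. Applying it to $h(a')=0$, for $h\in I_Z$, gives
\[
\sum_i c_i(\theta_ih)(a')=-\sum_j\vartheta(a'_j)(\partial_jh)(a').
\]
Thus the normal vectors to $Z$ defined by the $\theta_i$ span a space containing the quotient of the tangent spaces of $\Sigma$ and $Z$ at $a'$. We may therefore select $N-k-s$ of the $\theta_i$ and $s$ of the $\partial_j$ that give a basis of the normal space of $Z$. Give weight $1$ to the former and weight $w$ to the latter. The monomials of order $l$ in these derivations are independent functionals on $I_Z^l/I_Z^{l+1}$. So the length of $\cO_Z/J_r(Z)$ is at least the number of such monomials of weight less than $r$, which is
\begin{equation}\label{eq:len}
(1+o(1))\frac{r^{N-k}}{(N-k)!\,w^s}.
\end{equation}
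If $Z\subseteq X$, then $I_Z\subseteq J_1(Z)$ and $I_X\subseteq J_w(Z)$. Comparing lengths with the exact number of monomials gives
\begin{equation}\label{eq:J}
J_r(Z)=\sum_{i+wj\ge r}I_Z^i\,I_X^j\,\cO_Z .
\end{equation}

\smallskip\noindent\emph{Step 2: $Z\subseteq X$ and $\deg Z\le\delta$.}
Choose polynomials $h_l\in J_{2tm_0}(a)$ of degree at most $m_0$ that cut out $\Bs_{2t}(a)$. They lie in $J_{tm_0}(Z)$ by \eqref{eq:diff}, and $\cO_Z/(h_l)$ has finite length. Let $z=(z_1,\dots,z_k)$ be general linear forms. Over the field $L(z)$, the ring $\cO_Z/(h_l)$ is spanned by polynomials of degree at most some $m_1$.

Let $m$ be a large multiple of $m_0$. Multiplying these polynomials by monomials in the $h_l$ shows that $\cO_Z/J_{tm}(Z)$ has an $L(z)$-basis of polynomials of degree at most $m+m_1$. The size of this basis is $\deg Z$ times the length. Now multiply it by the monomials in $z$ of degree at most $m-m_1$. This bounds from below the dimension of the image of the polynomials of degree at most $2m$. By \eqref{eq:diff}, those that lie in $J_{3tm}(a)$ map to zero. With \eqref{eq:len} we get
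\[
\deg Z\cdot\frac{m^k}{k!}\cdot\frac{(tm)^{N-k}}{(N-k)!\,w^s}\le(1+o(1))\frac{(3tm)^N}{N!\,w^{N-n}}.
\]
Hence $w^{N-n-s}\deg Z\le(3t)^N=\delta<w$. This forces $s=N-n$ and $\deg Z\le\delta$.

\smallskip\noindent\emph{Step 3: The family.}
The point $a'$ is now generic on $X$ over $K$. By \eqref{eq:diff} and \eqref{eq:J}, we have $\Bs_t(a')\subseteq\Bs_{2t}(a)$. The latter coincides with $Z$ near $a'$, and $\dim_{a'}\Bs_t(a')=k$. So $Z$ is the only component of $\Bs_t(a')$ through $a'$. By conjugacy, $\Bs_t(a)$ also has only one component through $a$. Hence $Z$ is defined over both $K(a)$ and $K(a')$.

Let $B$ be a $K$-variety whose function field is the field of definition of $Z$ over $K$. Spread $Z$ out to a closed subvariety $U\subseteq B\times X$. Its function field is $K(B)(a')=K(a')$, so $U\to X$ is birational.

Choose $m$ that suffices to cut out $\Bs_{t+T}(a)$. Let $g_1,\dots,g_q$ be a basis over $K(B)$ of the polynomials of degree at most $m$ in $J_{Tm}(Z)$. By \eqref{eq:diff} they generate an ideal of finite colength in $\cO_Z$. Clearing denominators and shrinking $B$, we obtain (i) and (ii). We may also assume that every fiber meets an open set over which $U\to X$ is an isomorphism. Distinct points of $B$ then have distinct fibers.

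\smallskip\noindent\emph{Step 4: The fibers are disjoint.}
Suppose that a point $v$ lies on $F_b$ for all $b$ in an irreducible curve $\Gamma\subseteq B$. Fix $b\in\Gamma$. The function $g_l(b,\cdot)|_X$ vanishes to order at least $Tm>\delta m$ along $F_b$, hence at $v$. By B\'ezout's theorem \cite[Lemma~1.1]{AI}, it vanishes on every irreducible subvariety of $X$ of degree at most $\delta$ through $v$. So it vanishes on all the fibers over $\Gamma$. This contradicts (ii), by which $F_b$ is a component of the zero set of the $g_l(b,\cdot)$.

Thus $U\to X$ is quasi-finite and birational. By Zariski's main theorem it is an open immersion. A last shrinking of $B$ makes $B$ and $\pi$ smooth.
\end{proof}

\section{Differential forms modulo $p$}\label{sec:p}

Let $X$, $\delta$, and $\pi:U\to B$ be as in Proposition~\ref{prop:fib}, with $\dim X=n$ and fibers of dimension $k$. A quantity is \emph{bounded} if it is bounded by a function of $N$ and $\delta$ alone. It is important that these bounds do not involve $T$.

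We shrink $B$ freely, and choose \'etale coordinates $y_1,\dots,y_{n-k}$ on it. Let $R_e\subseteq\cO(U)$ be the image of the polynomials in $\cO(B)[x]$ of degree at most $e$. Let $\Omega^i$ be the module of regular $i$-forms on $U$. Let $\Omega^i_e$ consist of the sums of products of the $dx_j$ and $dy_j$ with coefficients in $R_e$. A vector field has \emph{degree at most $e$} if it sends all $x_j$ and $y_j$ into $R_e$. For a vector field $\tau$ and new variables $\xi_1,\dots,\xi_N$, write $\tau\cdot\xi=\sum_j\tau(x_j)\xi_j$.

\begin{lemma}\label{lem:bounded}
There is a bounded integer $c$ such that the following hold for a general polynomial $f$ of degree one, after shrinking $B$.
\begin{enumerate}[\upshape(i)]
\item The map $\pi$ extends to a smooth projective family $\bar U\to B$ of good compactifications, with divisors $\bar D$ and $\bar P$. The coefficients of $\bar P$ are at most $c$.
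\item There are at most $c$ projections $z\in R_1^k$, each finite on the projective closure of every fiber, and functions $Q_z\in R_c$ with $\sum_zQ_z=1$, such that each $Q_z\,\partial/\partial z_i$ is a vertical vector field of degree at most $c$. There is also a vertical vector field $\zeta$ of degree at most $c$ with $\zeta f\in1+fR_c$.
\item The tangent bundle of $U$ is generated by vector fields $\tau_l$ of degree at most $c$. For every $e$ and every ideal $\fa\subseteq\cO(B)$ we have $\Omega^n_e\cap\fa\Omega^n=\fa\Omega^n_e$ and
\[
\Omega^n_e[\xi]\cap\Bigl(\sum_l(\tau_l\cdot\xi)\,\Omega^n[\xi]+\fa\Omega^n[\xi]\Bigr)\subseteq\sum_l(\tau_l\cdot\xi)\,\Omega^n_{e+c}[\xi]+\fa\Omega^n[\xi].
\]
\end{enumerate}
These statements persist under reduction modulo almost all primes.
\end{lemma}

\begin{proof}
Consider pairs $(F,f)$ over fields of characteristic zero, where $F$ is a smooth geometrically irreducible subvariety of affine $N$-space of degree at most $\delta$, and $F\cap\{f=0\}$ is a smooth divisor. All such pairs come from finitely many families.

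The objects in (i) and (ii) exist over the generic point of any subvariety of the base of such a family. For (i) this is resolution of singularities. For (ii), every point of $F$ lies over the unbranched locus of some linear Noether normalization, and $df\ne0$ along $\{f=0\}$. These objects spread out, so Noetherian induction bounds them uniformly. Apply this to the generic fiber of $\pi$.

For (iii), work over the field $\C(B)$. The ideal $I_U$ has generators of bounded degree in $x$, and the $\partial/\partial y_j$ do not raise this degree. So $\Omega^1$ and $\Omega^n$ have presentations of bounded size and degree. We now use the degree bounds for syzygies and Gr\"obner bases, which do not depend on the field \cite{Sei,Dube}. They give the $\tau_l$. They also give Gr\"obner bases for the relations of $\Omega^n$ and of $\Omega^n[\xi]/(\tau_l\cdot\xi)$, in an order refining the degree in $x$, whose elements are combinations of the generators with coefficients of bounded degree.

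After inverting one element of the coefficient ring, these bases are monic. They then remain Gr\"obner bases under every base change, and (iii) follows from the division algorithm.
\end{proof}

Choose a good compactification $Y$ of $X$ on which every component of $\bar D$ appears as a divisor. We obtain it from the projective closure by blowups at infinity, so $P$ is a limit of ample $\mathbb{Q}$-divisors supported on $D$. Let $S\subseteq Y$ and $\bar S\subseteq\bar U$ be the closures of $\{f=0\}$. We may assume that $D+S$ has simple normal crossings, and that $\bar D+\bar S$ has them relative to $B$.

All these data, and those of Proposition~\ref{prop:fib}, are defined over a finitely generated subring of $\C$. We invert finitely many elements of this ring as needed. We then specialize to an algebraically closed field $\kappa$ of large characteristic $p$, keeping the same notation. The symbol $O(1)$ denotes a quantity that may depend on $X$ but not on $p$. Put
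\[
E=\Bigl\lfloor\frac p{2c}\Bigr\rfloor,\qquad W=d\,H^0\bigl(Y,\Omega_Y^{n-1}(\log(D+S))(EP-S)\bigr).
\]

We will use the following fact twice; see \cite[Lemma~3.3]{Hara}.
\begin{itemize}
\item[$(*)$] In an absolute or relative logarithmic de Rham complex, raising the allowed pole order along a boundary component $\{t=0\}$ from $l-1$ to $l$ is a quasi-isomorphism if $p\nmid l$.
\end{itemize}
Indeed, the Lie derivative along $t\,\partial/\partial t$ is homotopic to zero, and it acts on the quotient complex by $-l$.

\begin{proposition}\label{prop:upper}
For large $p$, the $n$-forms $\sum_Jh_J\,dx_J$ on $X$ with $\deg h_J\le E/2$ span a space of dimension at most $\nu_1(X)$ modulo $W$. Here $\nu_1(X)$ is the number computed over $\C$.
\end{proposition}

\begin{proof}
Choose a rational $\beta\in(\frac1{4c},\frac1{2c})$ such that $\beta P$ has no integral coefficient, and put $G=\lfloor\beta(P-S)\rfloor$. Over $\C$, the rank-one local system of $f^\beta$ on the affine variety $X\setminus S$ has finite order, and its monodromy around every component of $D+S$ is nontrivial. So its cohomology is concentrated in degree $n$, and its Hodge spectral sequence degenerates \cite[Sections~2 and~3]{EV}. With Lemma~\ref{lem:count} this gives
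\begin{equation}\label{eq:hodge}
\sum_ih^{n-i}\bigl(Y,\Omega^i_Y(\log(D+S))(G)\bigr)=(-1)^n\chi(X\setminus S)=\nu_1(X).
\end{equation}
For large $p$ the left side has the same value over $\kappa$.

Choose an ample $\mathbb{Q}$-divisor $\Theta$, supported on $D$ and very close to $\beta P$. Choose $l$ with $l\Theta$ integral, and put $H=\lfloor p/l\rfloor l\Theta$. For large $p$,
\[
(E/2+n)P\le H\le EP,\qquad\lfloor(H-S)/p\rfloor=G.
\]
Let $\mathcal{C}^\bullet=\Omega_Y^\bullet(\log(D+S))(H-S)$. Our forms lie in $H^0(\mathcal{C}^n)$, and $dH^0(\mathcal{C}^{n-1})\subseteq W$. By Serre vanishing,
\[
H^0(\mathcal{C}^n)/dH^0(\mathcal{C}^{n-1})=\mathbb{H}^n(\mathcal{C}^\bullet).
\]
By $(*)$ we may replace $H-S$ with $pG$. The Cartier isomorphism \cite[Theorem~7.2]{Katz70}, in its logarithmic form \cite{DI,EV}, identifies the cohomology sheaves of the resulting complex with $\Omega^i_Y(\log(D+S))(G)$. So \eqref{eq:hodge} bounds $\dim\mathbb{H}^n(\mathcal{C}^\bullet)$.
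\end{proof}

We next construct functionals that detect forms modulo $W$. For $b\in B(\kappa)$, let $\fm$ be its ideal. Let $\fm^{[p]}$ be the ideal generated by the $p$th powers of the elements of $\fm$.

\begin{proposition}\label{prop:lambda}
Suppose that the general complex fiber of $\pi$ has $\nu_1>0$. There is a bounded $c_1\ge32c$ such that the following holds for large $p$ and every $b\in B(\kappa)$. There is a linear functional $\lambda$ on $\Omega_E^n+W$ such that:
\begin{enumerate}[\upshape(i)]
\item $\lambda$ vanishes on $W$, on $d(f\Omega^{n-1}_{E-1})$, and on $\fm^{[p]}\Omega^n_E$;
\item if $\omega\in\Omega^n_{\lfloor p/c_1\rfloor}$ satisfies $\omega\notin\fm^{[p]}\Omega^n$ and $\fm\omega\subseteq\fm^{[p]}\Omega^n$, then $\lambda(h\omega)\ne0$ for some $h\in\kappa[x]$ with $\deg h\le E/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
Translate the $y_i$ so that they vanish at $b$. Then $\cO(B)/\fm^{[p]}=\kappa[y]/(y_1^p,\dots,y_{n-k}^p)$. Write $F=F_b$, $y^{p-1}=\prod_iy_i^{p-1}$, and $dy=\bigwedge_idy_i$.

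\smallskip\noindent\emph{Step 1: Construction.}
Let
\[
V=R^k\pi_*\,\Omega^\bullet_{\bar U/B}(\log(\bar D+\bar S))(-\bar S),
\]
with its Gauss--Manin connection $\nabla$. Over $\C$ its fibers are the groups $H^k(F,F\cap S)$. These are nonzero by \eqref{eq:lef}, and they are spanned by regular $k$-forms because $F$ is affine. So we may assume, also modulo $p$, that $V$ is a nonzero vector bundle generated by the classes of forms of degree $O(1)$.

The coefficients of $(E+n)\bar P$ are less than $p$. By $(*)$, twisting the complex by this divisor does not change $V$. So each $n$-form $dy\wedge\sigma$ in $\Omega^n_E+W$ has a class $[\sigma]\in V$. Put $\nabla_i=\nabla_{\partial/\partial y_i}$. By the definition of the Gauss--Manin connection, the classes of the exact forms in (i) lie in $\sum_i\nabla_iV$.

The $p$-curvature of a logarithmic Gauss--Manin connection is nilpotent \cite{Katz70,Katz72}. This applies to the families $(\bar U,\bar D)$ and $(\bar S,\bar D\cap\bar S)$, and hence to $V$ by the exact sequence of the pair. As $(\partial/\partial y_i)^p=0$, the $\nabla_i$ are commuting nilpotent operators on $V/\fm^{[p]}V$. So some nonzero functional $\lambda$ on this space kills all their images. It satisfies (i).

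The ideal $\{h:\lambda(hV)=0\}$ of $\cO(B)/\fm^{[p]}$ is proper and stable under all $\partial/\partial y_i$. Such an ideal is zero, so $\lambda(y^{p-1}V)\ne0$. Now put
\[
\mu(\sigma)=\lambda(y^{p-1}dy\wedge\sigma).
\]
By Lemma~\ref{lem:bounded}(iii), this is a well-defined functional on the $k$-forms of degree at most $E$ on $F$. It kills $d(f\eta)$ when $\deg\eta<E$. It is nonzero on some form of degree $O(1)$.

\smallskip\noindent\emph{Step 2: Null functions.}
Suppose that (ii) fails for $\omega$. By flatness and Lemma~\ref{lem:bounded}(iii), $\omega\equiv y^{p-1}dy\wedge\sigma$ modulo $\fm^{[p]}$, where $\sigma$ has degree at most $p/c_1+O(1)$ and $\sigma|_F\ne0$. Then $\mu(h\sigma)=0$ whenever $\deg h\le E/8$.

Put $E'=\lfloor E/9\rfloor$. Call a function $G$ on $F$ \emph{null at level $j$} if it has degree at most $j$ and $\mu(G\sigma')=0$ for all $k$-forms $\sigma'$ of degree at most $E'-j$. There are two rules.
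\begin{enumerate}[(a)]
\item Linear combinations of null functions are null. Multiplication by a polynomial raises the level by at most its degree.
\item Suppose that $G=fG'$ is null at level $j$, with $\deg G'<j$. If $\tau$ is a vector field on $F$ of degree at most $c$, then $\tau G$ is null at level $j+c$.
\end{enumerate}
Rule (b) follows from $(\tau G)\sigma'=d(G\,\iota_\tau\sigma')-G\,d\iota_\tau\sigma'$.

Let $\Xi$ be a nonzero $k$-vector field of bounded degree on $F$. The identity $\langle\Xi,\sigma\rangle\sigma'=\langle\Xi,\sigma'\rangle\sigma$ shows that the nonzero function $G=\langle\Xi,\sigma\rangle$ is null at level $j_0=\lfloor2p/c_1\rfloor$. We will deduce that $1$ is null at level $c_2j_0$, for a bounded $c_2>2\delta+1$ that does not depend on $c_1$. We choose $c_1$ so large that $c_2j_0\le E'/2$. Then $\mu$ kills all forms of degree at most $E'/2$, which contradicts Step~1 when $p$ is large.

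\smallskip\noindent\emph{Step 3: The constant $1$ is null.}
Fix a projection $z$ from Lemma~\ref{lem:bounded}(ii). The characteristic polynomial of $G$ over $\kappa[z]$ has degree at most $\delta$, and its $i$th coefficient has degree at most $ij_0$ in $z$. By (a), the norm of $G$ is a nonzero element of $\kappa[z]$, of degree at most $\delta j_0$, that is null at level $\delta j_0$.

Put $v=fQ_z$ and $\tau=Q_z\,\partial/\partial z_i$. For $H\in\kappa[z]$ and $l\ge1$,
\[
f\bigl(v\,\tau(v^lH)-l\,\tau(v)\,v^lH\bigr)=v^{l+2}\,\frac{\partial H}{\partial z_i}.
\]
So if $v^lH$ is null, then $v^{l+2}\partial H/\partial z_i$ is null, at a level that is higher by a bounded amount. Start with $l=1$ and with $H$ equal to the norm. Since $\delta j_0<p$, at most $\delta j_0$ derivatives turn $H$ into a nonzero constant. Thus $(fQ_z)^{2\delta j_0+1}$ is null for every $z$. Raising $\sum_zQ_z=1$ to the power $c(2\delta j_0+1)$ shows that $f^{2\delta j_0+1}$ is null.

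Finally, $\zeta(f^l)\in lf^{l-1}+f^lR_c$. For $0<l<p$ this lets us pass from $f^l$ to $f^{l-1}$ at a bounded cost in level. We arrive at $1$, and the total cost is a bounded multiple of $j_0$.
\end{proof}

\section{Euclidean distance degree of a nonsingular real variety}\label{sec:proof}

We first compare quadratic objectives with linear ones.

\begin{theorem}\label{thm:lin}
For every $n$ there is a constant $C_n$ with the following property. Let $X\subseteq\C^N$ be smooth and irreducible of dimension $n$, defined over a countable field $K$, and let $a\in X$ be generic over $K$. Suppose that $\nu_1(F)>0$ for every smooth irreducible closed subvariety $F\subseteq X$ that contains $a$ and is defined over $K(a)$. Then
\[
\nu_2(X)\le C_n\,\nu_1(X).
\]
\end{theorem}

\begin{proof}
By Section~\ref{sec:stat} we may assume $N=2n+1$. The bounded constants $c$ and $c_1$ of Section~\ref{sec:p} are now functions of $\delta$. Apply Proposition~\ref{prop:fib} with
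\[
T(\delta)=\delta+(n+2c+4)c_1 .
\]
The resulting $w$ depends only on $n$. The fiber through $a$ has $\nu_1>0$ by hypothesis, and by conjugacy so does the general fiber. Reduce modulo a large prime $p$. Write $T=T(\delta)$ and $e=\lfloor p/(w+1)\rfloor$, so that $e\le p/T$.

\smallskip\noindent\emph{Step 1: The count.}
Let $\Lambda\subseteq\C^{2N}$ be the conormal bundle of $X$, with coordinates $(x,\xi)$. It is irreducible of dimension $N$. The stationary points of a quadratic $g$ form the intersection of $\Lambda$ with the affine space $\xi=\nabla g(x)$. So $\nu_2(X)\le\deg\Lambda$.

Choose monomials $x^\beta\xi^\gamma$ that form a basis for the functions of degree at most $e$ on $\Lambda$ over $\kappa$. Fix a coordinate $n$-form $dx_J$ that is nonzero on $X$. Let $\mathcal{D}$ be the vector space with basis the operators $x^\beta dx_J\,\partial^\gamma$. Each of them sends $g\in\kappa[x]$ to the form $x^\beta(\partial^\gamma g)\,dx_J$ on $X$. The Hilbert function of $\Lambda$ is unchanged modulo large primes, so
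\[
\dim\mathcal{D}=(1+o(1))\deg\Lambda\cdot\frac{e^N}{N!}.
\]
We will prove the following claim:
\begin{equation}\label{eq:claim}
\text{if }0\ne\Phi\in\mathcal{D},\text{ then }\Phi(g)\notin W\text{ for some }g\in\kappa[x]\text{ with }\deg g\le E/4 .
\end{equation}
These forms $\Phi(g)$ have degree at most $e+E/4\le E/2$. So the claim and Proposition~\ref{prop:upper} give
\[
\dim\mathcal{D}\le\nu_1(X)\binom{p+N}{N}.
\]
Letting $p\to\infty$, we obtain $\deg\Lambda\le(w+1)^N\nu_1(X)$, which proves the theorem.

\smallskip\noindent\emph{Step 2: Operators modulo exact operators.}
Let $0\ne\Phi\in\mathcal{D}$. Its principal symbol is nonzero on $\Lambda$. Choose $b\in B(\kappa)$ such that the symbol does not vanish identically over $F=F_b$.

Let $\Omega^i[\partial]$ be the space of formal operators $\sum_\gamma\omega_\gamma\partial^\gamma$ with $\omega_\gamma\in\Omega^i$. Composition with $d$ makes $\Omega^\bullet[\partial]$ a complex. Composition on the right with multiplication by polynomials makes it a complex of $\kappa[x]$-modules. Since $p$th powers commute with $d$, we may form the $\kappa[x]$-module
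\[
\mathcal{N}=\Omega^n[\partial]\big/\bigl(d\circ\Omega^{n-1}[\partial]+\fm^{[p]}\Omega^n[\partial]\bigr).
\]

Filter the complex by order, shifted by the degree of the form. The associated graded complex is the Koszul complex of $\sum_j\xi_j\,dx_j$. It is a locally split resolution, so it remains a resolution modulo $\fm^{[p]}$. Hence
\begin{equation}\label{eq:gr}
\operatorname{gr}\mathcal{N}=\Omega^n[\xi]\big/(\tau_l\cdot\xi,\ \fm^{[p]}).
\end{equation}
Thus $\operatorname{gr}_j\mathcal{N}$ is the tensor product of $\Omega^n$ with the $j$th symmetric power of the normal bundle of $X$, restricted to the thickening of $F$ defined by $\fm^{[p]}$. This has three consequences.
\begin{enumerate}[(a)]
\item The class of $\Phi$ in $\mathcal{N}$ is nonzero.
\item Polynomials outside $I_F$ act injectively on $\mathcal{N}$.
\item An element of order less than $p$ that is killed by $I_X$ has order zero.
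\end{enumerate}
For (c), note that $g\in I_X$ lowers the order and acts on symbols by $\sum_j(\partial_jg)\,\partial/\partial\xi_j$. These operators generate all derivatives along the conormal spaces.

\smallskip\noindent\emph{Step 3: Reduction to order zero.}
The ideal $I_F^iI_X^j$ kills the class of $\Phi$ whenever $i+wj\ge(n+1)p$. This is clear if $j>e$. Otherwise $i\ge np+e$. Then all derivatives of order at most $e$ of its elements lie in $I_F^{np}$, which on $U$ is contained in $\fm^{[p]}\cO(U)$.

Let $g_1,\dots,g_q$ be the polynomials of Proposition~\ref{prop:fib}(ii), specialized at $b$. By (b), a product of $l$ of them kills the class of $\Phi$ once $lTm\ge(n+1)p$. Choose a product $g'$ with as many factors as possible such that $\Phi g'\ne0$ in $\mathcal{N}$. Then $\deg g'\le(n+1)p/T$.

The class of $\Phi g'$ is killed by every $g_l$. So it is killed by $I_F^M$, again by (b). Multiplying by fewer than $M$ generators of $I_F$, we find $g_0\in\kappa[x]$ with
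\[
\deg g_0\le\frac{(n+1)p}{T}+O(1),\qquad\Phi g_0\ne0,\qquad\Phi g_0\,I_F=0\quad\text{in }\mathcal{N}.
\]
By (c), this class has order zero.

We need a representative of controlled degree. Suppose that the class is represented by an operator of order $j>0$ with coefficients in $\Omega^n_{e'}$. Its symbol vanishes in \eqref{eq:gr}. By Lemma~\ref{lem:bounded}(iii), the symbol is congruent modulo $\fm^{[p]}$ to a sum of terms $\omega'(\tau_l\cdot\xi)\xi^\gamma$, with $|\gamma|=j-1$ and $\omega'\in\Omega^n_{e'+c}$. Such a term is the symbol of $d\circ(\iota_{\tau_l}\omega'\,\partial^\gamma)$. Subtracting these operators lowers the order modulo $\fm^{[p]}$, and raises the degree by at most $2c$.

After at most $e$ steps we obtain
\begin{equation}\label{eq:red}
\Phi g_0\equiv\omega+d\circ\eta\pmod{\fm^{[p]}},
\end{equation}
where $\omega$ is a form and $\eta$ is an operator of order less than $e$. All coefficients have degree at most $\deg g_0+(2c+1)e$. Moreover, $\omega\notin\fm^{[p]}\Omega^n$ and $\fm\omega\subseteq\fm^{[p]}\Omega^n$.

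\smallskip\noindent\emph{Step 4: Proof of the claim.}
By (b), the form $f^e\omega$ has the same two properties. Its degree is at most
\[
\frac{(n+2c+3)p}{T}+O(1)\le\frac p{c_1}.
\]
Proposition~\ref{prop:lambda} gives a functional $\lambda$ and a polynomial $h$ of degree at most $E/8$ with $\lambda(f^eh\omega)\ne0$.

Apply \eqref{eq:red} to $f^eh$. Since $\eta$ has order less than $e$, we have $\eta(f^eh)\in f\Omega^{n-1}_{E-1}$. The error term lies in $\fm^{[p]}\Omega^n_E$ by Lemma~\ref{lem:bounded}(iii). Therefore
\[
\lambda\bigl(\Phi(g_0f^eh)\bigr)=\lambda(f^eh\omega)\ne0 .
\]
As $\lambda(W)=0$ and $\deg(g_0f^eh)\le E/4$, this proves \eqref{eq:claim}.
\end{proof}

We may now deduce the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Lemma~\ref{lem:count}. For the upper bound, take $C_n$ nondecreasing in $n$. The components of $X$ are disjoint, and each has Zariski dense real points. So we may assume that $X$ is irreducible. Let
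\[
\tilde X=\{(x,\ x_1^2+\dots+x_N^2):x\in X\}\subseteq\C^{N+1}.
\]
Up to scaling and an additive constant, a generic linear function on $\tilde X$ is a generic $\delta_u$. So $\nu_1(\tilde X)=\ED(\M)$.

The variety $\tilde X$ is defined over a countable field $K\subseteq\R$, and its real points form an $n$-manifold. So it has a real point $a$ that is generic over $K$. Let $u\in\M$ be the image of $a$. Any smooth $F\ni a$ defined over $K(a)$ is real. On $F$, the function $\delta_u$ is stationary at $a$, and its Hessian is positive definite on the real tangent space. So this stationary point is isolated, and $\nu_1(F)>0$ by Lemma~\ref{lem:count}.

Theorem~\ref{thm:lin} therefore applies. With Lemma~\ref{lem:count} it gives
\[
\nu_r(X)\le\nu_r(\tilde X)\le(r-1)^n\nu_2(\tilde X)\le C_n(r-1)^n\ED(\M).\qedhere
\]
\end{proof}

\begin{corollary}[Change of inner product]\label{cor:inner}
Let $\M$ be nonsingular of dimension $n$. Its Euclidean distance degrees with respect to any two positive definite inner products on $\R^N$ differ by a factor of at most $C_n$.
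\end{corollary}

\begin{proof}
Both lie between $\nu_2(X)/C_n$ and $\nu_2(X)$, and $\nu_2(X)$ does not depend on the inner product.
\end{proof}

\begin{corollary}[Topology]\label{cor:top}
Let $\M$ be nonsingular of pure dimension $n$, with complex locus $X$. Then $s_0+\dots+s_n$ and the total Betti number of $X$ are at most $C_n\ED(\M)$. For given $n$ and $d$, such varieties with $\ED(\M)\le d$ fall into finitely many diffeomorphism types.
\end{corollary}

\begin{proof}
We have $s_0+\dots+s_n=\nu_2(X)$. Applying \eqref{eq:lef} to each $X_i$ shows that this sum bounds the total Betti number.

For the last claim, embed $\M$ in $\R^{2n+1}$ by a general linear map. Its degree is at most $C_nd$, so it is the real zero set of one polynomial of degree at most $2C_nd$. These zero sets form a single semialgebraic family. The smooth members of such a family have finitely many diffeomorphism types \cite{CS}.
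\end{proof}

This restriction is invisible to Morse theory. Every three-dimensional lens space carries a function with four critical points. Yet for each $d$, only finitely many lens spaces have a nonsingular model with Euclidean distance degree at most $d$.

Theorem~\ref{thm:lin} also applies in projective geometry. Recall that the \emph{class} of a smooth projective variety is the number of tangent hyperplanes in a general pencil.

\begin{corollary}\label{cor:class}
Let $Z$ be a smooth irreducible complex projective variety of dimension $n$ that is not covered by lines. Then the sum of the classes of its general linear sections, over all codimensions, is at most $C_n$ times the class of $Z$.
\end{corollary}

\begin{proof}
Let $X$ be the complement of a general hyperplane section. The classes in question are the $s_i$. Let $F\subseteq X$ be smooth, irreducible, and closed, with $\nu_1(F)=0$. The dual variety of its closure either has codimension at least two, or is a cone whose vertex is the hyperplane at infinity. Biduality excludes the second case, and shows in the first case that $F$ is a union of lines. So $F$ contains no generic point of $X$, and Theorem~\ref{thm:lin} applies.
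\end{proof}

\section{Euclidean distance degree of singular curves and for indefinite forms}\label{sec:ex}

Definiteness is needed in Theorem~\ref{thm:main}. Give $\R^4$ the quadratic form $x_1x_2+x_3x_4$, and consider the nonsingular surface $\{(s,t,s^m,0)\}$. The squared distance to $u$ is
\[
(s-u_1)(t-u_2)-u_4(s^m-u_3).
\]
It has exactly one stationary point, whereas $\nu_2\ge m$.

Smoothness is also needed, even for curves.

\begin{proposition}\label{prop:sing}
There are irreducible real curves in the unit sphere of $\R^3$ with Euclidean distance degree at most $4$ and arbitrarily large degree. On their smooth complex points, a quadratic can have arbitrarily many nondegenerate stationary points.
\end{proposition}

\begin{proof}
For $\rho\ge1$, let $\gamma\in(-1,1)$ solve
\[
(1-\gamma)^2(1+\rho^2-2\rho\gamma)=(1+\rho)^2 .
\]
The left side decreases from $4(1+\rho)^2$ to $0$ on this interval. So $\gamma$ is unique and depends continuously on $\rho$. At $\rho=1$ it equals $1-2^{1/3}$.

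For $\rho>1$, define $a,b,s>0$ by
\[
b=\rho a,\qquad a^2b^2(1-\gamma^2)=1,\qquad s^2=a^2+b^2-2ab\gamma .
\]
Then $s(1-\gamma)=a+b$. The number $m=s(a+b\gamma)/(b^2-a^2)$ tends to $+\infty$ as $\rho\to1$, so we can make it any large integer.

Put $v(t)=st+i(t^2+ab\gamma)$, and let a bar denote conjugation of coefficients. Then $1+v\bar v=(t^2+a^2)(t^2+b^2)$. Comparing residues gives
\[
\frac{v\bar v'-\bar vv'}{1+v\bar v}=\frac{\psi'}{\psi},\qquad\text{where}\quad\psi=\Bigl(\frac{t-ia}{t+ia}\Bigr)^m\Bigl(\frac{t+ib}{t-ib}\Bigr)^{m+1}.
\]
Define
\[
\mathbf{e}=\frac{\psi}{1+v\bar v}\bigl(1-v^2,\ i(1+v^2),\ 2v\bigr),\qquad\mathbf{t}=\bigl(v+\bar v,\ i(\bar v-v),\ v\bar v-1\bigr).
\]
Direct calculation gives $\mathbf{e}\cdot\mathbf{e}=\mathbf{e}\cdot\mathbf{t}=0$ and $\mathbf{e}\cdot\bar{\mathbf{e}}=2$. The choice of $\psi$ gives $\mathbf{e}'\cdot\bar{\mathbf{e}}=0$. Hence $\mathbf{e}'$ is parallel to $\mathbf{t}$.

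So $(\mathbf{e}+\bar{\mathbf{e}})/2$ parameterizes a real curve in the unit sphere with tangent direction $\mathbf{t}$. The stationary points of $\delta_u$ satisfy $u\cdot\mathbf{t}=0$, an equation of degree $4$. The same degree bound for $\mathbf{t}$ shows that the parameterization is at most four-to-one. It has a pole of order $m+1$ at $t=-ia$, so the curve has degree at least $(m+1)/4$. Finally, the square of a generic polynomial of degree one has a nondegenerate stationary point at each of its zeros on the curve.
\end{proof}

\section{Conclusion}

For nonsingular real varieties of a fixed dimension, Theorem~\ref{thm:main} justifies using $\delta_u$ as a test objective, as proposed in \cite{LLY}. Up to a constant factor, no polynomial of a fixed degree has more isolated stationary points. This is a statement about counts and not about running times. It also says little when the dimension grows, because our constant comes from iterating bounds that involve resolution of singularities.

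Two questions remain open. Can $C_n$ be taken to be singly exponential in $n$? And does the finiteness of diffeomorphism types in Corollary~\ref{cor:top} persist when $\M$ is a smooth manifold whose complex locus has singularities at nonreal points?

\end{document}
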